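\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Acl}{A_{\mathrm{cl}}}

\begin{document}

\title{A Short Stability Proof for Extremum Seeking with Distributed Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the gradient extremum seeking scheme of Coutinho, Oliveira, and Krsti\'{c}, in which a quadratic scalar map is driven by the spatial integral of a boundary-actuated heat equation. Their main theorem concerns fixed design parameters and a sufficiently high probing frequency $\omega$. It states that the error dynamics have a locally unique, locally exponentially stable periodic solution of size $\mathcal{O}(1/\omega)$, and it bounds the ultimate distance to the extremum. We give a short, self-contained proof that uses no backstepping, no Lyapunov functional, and no averaging theorem. After one scalar state is shifted, the loop is a stable second-order system driving the heat equation, with a feedback term of order $1/\omega$. The theorem follows by applying one linear estimate twice. The proof covers every positive adaptation gain and filter bandwidth, and any ball of initial errors, with a frequency threshold that depends on these data.
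\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) steers the input of an unknown map towards its optimizer by adding a sinusoid to that input and demodulating the measured output. When the input reaches the map through a partial differential equation (PDE), the closed loop is nonlinear, time-periodic, and infinite-dimensional. Its stability is usually proved in two stages. An average system is first analyzed by backstepping and a Lyapunov functional, and an averaging theorem then transfers the conclusion to the actual loop.

\paragraph*{Literature Review}
The averaging analysis of ESC for general finite-dimensional plants is due to Krsti\'{c} and Wang~\cite{KW}. Reference~\cite{OKT} treats actuator delays, and~\cite{FKKO} treats diffusion with the map located at a boundary. Coutinho, Oliveira, and Krsti\'{c}~\cite{COK} consider the distributed case, where the map is driven by the integral of the PDE state. Their main result is~\cite[Theorem~2]{COK}, and theirs is the only proof of it that we know. Following~\cite{BK}, they construct a backstepping transformation, which requires a nonresonance condition on the gain. They then invert it and estimate a Lyapunov functional. Finally, they let the filter bandwidth tend to infinity and invoke the averaging theory of Hale and Verduyn Lunel~\cite{HVL}.

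Direct arguments are available for other ESC loops. Without PDEs, reference~\cite{YF} uses variation of constants, \cite{ROKJ} uses small-gain estimates, and~\cite{KK26} studies the existence of periodic solutions. With PDEs, the closest work is~\cite{BAOK}, on an Euler--Bernoulli beam. It retains the filter, isolates a finite-dimensional subsystem, and combines a Lyapunov functional with an explicit periodic correction to obtain a periodic error of order $\omega^{-1/2}$. The authors of~\cite{GD} compare a different diffusion loop directly with its average. Neither paper treats the loop of~\cite{COK}.

\paragraph*{Contributions}
We prove all the conclusions of~\cite[Theorem~2]{COK} from one linear estimate. Applied to a solution, the estimate gives the $\mathcal{O}(1/\omega)$ bound. Applied to the difference of two solutions, it gives exponential contraction, from which the periodic solution follows. The PDE state is never transformed. The background needed is Parseval's identity, variation of constants for a $2\times2$ matrix, and Picard iteration. The filter bandwidth is kept finite, no positive gain is excluded, and the region of attraction contains any prescribed ball once $\omega$ is large enough.

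The ingredients are known, and the contribution is to show that so few of them suffice. The design and the variable $Z$ below come from~\cite{COK,BK}. Lemma~\ref{lem:heat} is an elementary case of the eigenfunction estimates of Karafyllis and Krsti\'{c}~\cite{KK16}. Subtracting a primitive of the oscillatory term is the classical first step of averaging~\cite[Section~10.4]{Khalil}; see~\cite{KFM} for a constructive version. The passage from contraction to a periodic solution is also standard~\cite{LS}. We prove each of these in the form in which it is used.

\paragraph*{Organization}
Section~\ref{sec:formulation} describes the closed loop, and Section~\ref{sec:main} contains the proofs. Section~\ref{sec:example} evaluates some constants for the example of~\cite{COK}. Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,L)$, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. Scalars are identified with constant functions of $x$. Given a rate $\nu>0$ and a continuous signal $h$, we set
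\[
[h]_t=\max_{0\le s\le t}e^{\nu s}|h(s)|,
\]
with $\|h(s)\|$ in place of $|h(s)|$ if $h$ takes values in $L^2(0,L)$. Constants in $\mathcal{O}(\cdot)$ do not depend on $\omega$ or $t$. Numbered items of~\cite{COK} refer to its arXiv version.

\section{Problem Formulation}
\label{sec:formulation}

\subsection{Gradient ESC with Distributed Diffusion PDEs}

The actuator has length $L>0$, input $\theta$, and output $\Theta$:
\begin{gather}
\partial_t\alpha=\partial_{xx}\alpha,\quad \partial_x\alpha(0,t)=0,\quad \alpha(L,t)=\theta(t),\label{eq:plant}\\
\Theta(t)=\int_0^L\alpha(x,t)\,dx .
\end{gather}

\begin{assumption}\label{as:map}
The measured output is
\begin{equation}\label{eq:map}
y=y^*+\frac H2(\Theta-\Theta^*)^2,
\end{equation}
where $y^*,\Theta^*\in\mathbb{R}$ and $H<0$ are unknown constants.
\end{assumption}

The input is $\theta=\hat\theta+S$, where $\dot{\hat\theta}=U$ is the control and $S$ is a perturbation signal.

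\subsection{The Additive Perturbation Signal}

The signal $S$ is required to contribute $a\sin(\omega t)$ to $\Theta$, where $a,\omega>0$. With $\mu=(1+j)\sqrt{\omega/2}$, set
\[
\beta(x,t)=\operatorname{Im}\left\{\frac{a\mu\cosh(\mu x)}{\sinh(\mu L)}e^{j\omega t}\right\},\quad S(t)=\beta(L,t).
\]
Since $\mu^2=j\omega$, we have $\partial_t\beta=\partial_{xx}\beta$. Also $\partial_x\beta(0,t)=0$ and $\ip{1}{\beta}=a\sin(\omega t)$. Thus $\beta$ solves the trajectory generation problem~\cite[(12)--(15)]{COK}. The amplitude of $\beta(0,t)$ is $A=a\sqrt\omega/|\sinh(\mu L)|$.\footnote{That is, $A=2a\sqrt{\omega}/B$ with $B^2=e^{L\sqrt{2\omega}}+e^{-L\sqrt{2\omega}}-2\cos(L\sqrt{2\omega})$. In~\cite[(18)]{COK} the cosine is printed with a plus sign, and the phase has a corresponding sign slip. The ratio of the two values of $A$ tends to one as $\omega\to\infty$, so~\eqref{eq:theta} has the same meaning for both.} Define
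\[
\bar S=\frac A2e^{L\sqrt{\omega/2}}+\frac A2e^{-L\sqrt{\omega/2}} .
\]
Both $|\cosh z|$ and $|\sinh z|$ are at most $\cosh(\operatorname{Re}z)$, so
\begin{equation}\label{eq:S}
|S(t)|\le\bar S,\qquad a\sqrt\omega\le\bar S .
\end{equation}

\subsection{Estimation Error Dynamics and Controller}

Let $\bar\alpha=\alpha-\beta$, $u=\partial_t\bar\alpha=\partial_{xx}\bar\alpha$, and
\begin{equation}\label{eq:vartheta}
\vartheta=\Theta-\Theta^*-a\sin(\omega t).
\end{equation}
These variables obey the error system~\cite[(31)--(34)]{COK}:
\begin{gather}
\dot\vartheta=\ip{1}{u},\label{eq:ode}\\
\partial_tu=\partial_{xx}u,\quad\partial_xu(0,t)=0,\quad u(L,t)=U(t).\label{eq:heat}
\end{gather}
To allow any $u(\cdot,0)\in L^2(0,L)$, we read~\eqref{eq:heat} in the usual weak sense. Call $\varphi\in C^2[0,L]$ a test function if $\varphi'(0)=\varphi(L)=0$. Two integrations by parts, with $\varphi'(L)=\ip{\varphi''}{1}$, give
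\begin{equation}\label{eq:green}
\ip{\varphi}{u}=\ip{\varphi''}{\bar\alpha-\hat\theta}.
\end{equation}
Accordingly, a solution of~\eqref{eq:heat} is a continuous $L^2$-valued function $u$ such that, for every test function,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\ip{\varphi}{u}=\ip{\varphi''}{u-U}.
\end{equation}

The controller of~\cite[(65)]{COK}, with gain $K>0$ and filter bandwidth $c>0$, is
\begin{equation}\label{eq:control}
\dot U+cU=cK\big[\hat G+\hat H\ip{g}{u}\big],
\end{equation}
where $g(x)=(L^2-x^2)/2$ and
\[
\hat G=\frac2a\sin(\omega t)\,y,\qquad \hat H=-\frac8{a^2}\cos(2\omega t)\,y .
\]
The filter output $U$ is part of the state, and $U(0)$ need not be zero. Since $g$ is a test function with $g''=-1$, \eqref{eq:green} gives
\begin{equation}\label{eq:gu}
\ip{g}{u}=L\hat\theta-\Theta+a\sin(\omega t).
\end{equation}
Hence~\eqref{eq:control} is also the controller~\cite[(67)]{COK}.

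\section{Main Results}
\label{sec:main}

Section~\ref{sec:pde} gives the two facts about the PDE that we need. Section~\ref{sec:shift} rewrites the closed loop as a stable linear system with a small input. Section~\ref{sec:stability} proves the main theorem.

\subsection{Distributed Diffusion PDE Compensation}
\label{sec:pde}

By~\eqref{eq:vartheta} and~\eqref{eq:gu}, the compensated error is simply the error of the controller's own integrator:
\begin{equation}\label{eq:Z}
Z:=\vartheta+\ip{g}{u}=L\hat\theta-\Theta^*.
\end{equation}
Taking $\varphi=g$ in~\eqref{eq:weak} shows that~\eqref{eq:ode} is equivalent to
\begin{equation}\label{eq:Zdot}
\dot Z=LU .
\end{equation}
This is the first fact. The second is that the heat equation has a finite gain in the weighted norm.

\begin{lemma}\label{lem:heat}
Let $0<\nu\le1/L^2$. For every $u(0)\in L^2(0,L)$ and every continuous $U$, problem~\eqref{eq:heat} has exactly one solution, and
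\begin{equation}\label{eq:gain}
[u]_t\le\|u(0)\|+2\sqrt L\,[U]_t .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $n\ge0$, let $\lambda_n=(n+\frac12)^2\pi^2/L^2\ge2\nu$. The test functions $\varphi_n(x)=\sqrt{2/L}\cos(\sqrt{\lambda_n}\,x)$ form an orthonormal basis of $L^2(0,L)$. Put $u_n=\ip{\varphi_n}{u}$ and $b_n=\ip{\varphi_n}{1}$, so that $\sum b_n^2=L$. Equation~\eqref{eq:weak} forces
\[
\dot u_n=-\lambda_n(u_n-b_nU),
\]
which proves uniqueness. Solving this scalar equation gives
\[
[u_n]_t\le|u_n(0)|+\frac{\lambda_n|b_n|}{\lambda_n-\nu}[U]_t\le|u_n(0)|+2|b_n|[U]_t .
\]
The right side is square summable. Hence $u=\sum u_n\varphi_n$ converges in $L^2$, uniformly on $[0,t]$, and Parseval's identity gives~\eqref{eq:gain}. To check~\eqref{eq:weak} for this sum, note that $\ip{\varphi''}{\varphi_n}=-\lambda_n\ip{\varphi}{\varphi_n}$. The termwise derivative of $\sum\ip{\varphi}{\varphi_n}u_n$ is therefore $\sum\ip{\varphi''}{\varphi_n}(u_n-b_nU)$, which converges uniformly to $\ip{\varphi''}{u-U}$.
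\end{IEEEproof}

These two facts already give~\cite[Theorem~1]{COK}, without its nonresonance condition. We record this result, although the main proof does not use it.

\begin{theorem}\label{thm:ideal}
Let $U=\bar KZ$ with $\bar K<0$, and let $\nu=\min\{-\bar KL,1/L^2\}$. Then~\eqref{eq:ode}--\eqref{eq:heat} has a unique solution from each initial state in $\mathbb{R}\times L^2(0,L)$. The quantity $\Omega=\vartheta^2+\|u\|^2$ satisfies $\Omega(t)\le\eta\,\Omega(0)e^{-2\nu t}$, where $\eta$ depends only on $\bar K$ and $L$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:Zdot}, $Z(t)=e^{\bar KLt}Z(0)$, so $[Z]_t=|Z(0)|$ and $[U]_t=|\bar KZ(0)|$. Apply Lemma~\ref{lem:heat} and use $\vartheta=Z-\ip{g}{u}$.
\end{IEEEproof}

\subsection{A Linear Estimate for the Closed Loop}
\label{sec:shift}

We return to the controller~\eqref{eq:control} and take as state
\[
X=(Z,U,u)\in\mathbb{R}^2\times L^2(0,L),\quad |X|=|(Z,U)|+\|u\|.
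\]
Because $\vartheta=Z-\ip{g}{u}$, this norm is equivalent to $|\vartheta|+|U|+\|u\|$. In particular,
\begin{equation}\label{eq:norm}
|\vartheta|+\|u\|\le\ell\,|X|,\qquad \ell=1+\|g\|.
\end{equation}

Write $\tau=\omega t$. From~\eqref{eq:map} and~\eqref{eq:vartheta},
\[
y=y^*+\frac H2\vartheta^2+\frac{Ha^2}4+Ha\vartheta\sin\tau-\frac{Ha^2}4\cos2\tau .
\]
For fixed $\vartheta$, the means of $\hat G$ and $\hat H$ over $\tau\in[0,2\pi]$ are thus $H\vartheta$ and $H$. Therefore
\[
f(\tau,\vartheta,Z):=cK\big[\hat G+\hat H\,(Z-\vartheta)-HZ\big]
\]
has zero mean in $\tau$. Both $f$ and its primitive
\[
F(\tau,\vartheta,Z):=\int_0^\tau f(s,\vartheta,Z)\,ds
\]
are then polynomials in $(\vartheta,Z)$ with smooth $2\pi$-periodic coefficients that do not depend on $\omega$. The closed loop consists exactly of~\eqref{eq:heat} and
\begin{equation}\label{eq:loop}
\dot Z=LU,\qquad\dot U=cKHZ-cU+f(\omega t,\vartheta,Z).
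\end{equation}

By Lemma~\ref{lem:heat}, $u$ and $\vartheta$ are causal functions of $(Z,U)$ that are Lipschitz in the supremum norm. Picard iteration therefore applies to~\eqref{eq:loop}, on a time interval whose length depends only on a bound for the initial value of $|X|$. Thus solutions exist, are unique, and continue as long as they stay bounded.

We now remove $f$ by shifting the filter state. Set
\[
\xi=\big(Z,\;U-F(\omega t,\vartheta,Z)/\omega\big).
\]
The chain rule, \eqref{eq:ode}, and~\eqref{eq:loop} give
\begin{equation}\label{eq:linear}
(Z,U)=\xi+d_1,\qquad\dot\xi=\Acl\,\xi+d_2,
\end{equation}
where
\begin{gather*}
\Acl=\begin{bmatrix}0&L\\cKH&-c\end{bmatrix},\qquad
d_1=\frac1\omega\begin{bmatrix}0\\F\end{bmatrix},\\
d_2=\frac1\omega\begin{bmatrix}LF\\-cF-\ip{1}{u}\,\partial_\vartheta F-LU\,\partial_ZF\end{bmatrix}.
\end{gather*}
Thus $d=(d_1,d_2)\in\mathbb{R}^4$ has the form
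\begin{equation}\label{eq:d}
d(t)=\frac1\omega D(\omega t,X(t)).
\end{equation}
Here $D(\tau,X)$ does not depend on $\omega$. It is a polynomial in the bounded linear functionals $Z$, $U$, $\ip{g}{u}$, and $\ip{1}{u}$ of $X$, with coefficients bounded in $\tau$. So on every ball, $D$ is bounded and Lipschitz in $X$, uniformly in $\tau$.

The matrix $\Acl$ has trace $-c<0$ and determinant $-cKHL>0$, so it is Hurwitz for all $c,K>0$. From now on, fix $\nu\in(0,1/L^2]$ and $\kappa\ge1$ such that $|e^{\Acl t}|\le\kappa e^{-2\nu t}$ for $t\ge0$, and put
\[
C=(1+2\sqrt L)(1+\kappa+\kappa/\nu).
\]

\begin{lemma}\label{lem:linear}
Let $X$ and $\xi$ satisfy the linear equations~\eqref{eq:heat} and~\eqref{eq:linear} with an arbitrary continuous input $d$. Then
\begin{equation}\label{eq:key}
[X]_t\le C\big(|X(0)|+[d]_t\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Variation of constants gives $[\xi]_t\le\kappa|\xi(0)|+(\kappa/\nu)[d]_t$. Since $(Z,U)-\xi=d_1$, it follows that
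\[
[(Z,U)]_t\le\kappa|(Z(0),U(0))|+(1+\kappa+\kappa/\nu)[d]_t .
\]
By Lemma~\ref{lem:heat}, $[X]_t\le\|u(0)\|+(1+2\sqrt L)[(Z,U)]_t$.
\end{IEEEproof}

\subsection{Stability and Convergence Analysis}
\label{sec:stability}

The following statement is~\cite[Theorem~2]{COK}, with its neighborhood of uniqueness and attraction replaced by an arbitrarily large ball.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:map} hold, and fix $L,a,c,K>0$ and $r\ge1$. There is $\omega^*>0$ such that, for every $\omega\ge\omega^*$, the closed loop~\eqref{eq:ode}, \eqref{eq:heat}, \eqref{eq:control} has exactly one solution $X^\Pi$ of period $\Pi=2\pi/\omega$ with $|X^\Pi(0)|\le r$. It satisfies
\begin{equation}\label{eq:size}
\big(|\vartheta^\Pi(t)|^2+\|u^\Pi(t)\|^2\big)^{1/2}\le\mathcal{O}(1/\omega),\quad\forall t\ge0 .
\end{equation}
It is exponentially stable: each solution with $|X(t_0)|\le r$ exists for all $t\ge t_0$, and
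\begin{equation}\label{eq:stable}
|X(t)-X^\Pi(t)|\le2Ce^{-\nu(t-t_0)}|X(t_0)-X^\Pi(t_0)|.
\end{equation}
Each such solution also satisfies
\begin{align}
\limsup_{t\to\infty}|\theta(t)-\Theta^*|&=\mathcal{O}(\bar S+1/\omega),\label{eq:theta}\\
\limsup_{t\to\infty}|\Theta(t)-\Theta^*|&=\mathcal{O}(a+1/\omega),\label{eq:Theta}\\
\limsup_{t\to\infty}|y(t)-y^*|&=\mathcal{O}(a^2+1/\omega^2).\label{eq:y}
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $R=Cr+1$. Let $m>0$ be both a bound and a Lipschitz constant for $D(\tau,\cdot)$ on $\{|X|\le R\}$, for all $\tau$. Set
\[
\omega^*=\max\big\{2Cm,\;(1-1/L)^2(\Theta^*/a)^2\big\},
\]
and let $\omega\ge\omega^*$, so that $\varepsilon:=Cm/\omega\le1/2$. A change of initial time only shifts $\tau$, which does not affect $m$. We may therefore take $t_0=0$ in the first two steps.

\emph{Step 1: One solution.} Let $|X(0)|\le r$. As long as $|X|\le R$ on $[0,t]$, \eqref{eq:d} gives $C[d]_t\le\varepsilon e^{\nu t}$. Then~\eqref{eq:key} yields
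\begin{equation}\label{eq:bounded}
|X(t)|\le Ce^{-\nu t}|X(0)|+\varepsilon .
\end{equation}
The right side is at most $R-1/2$, so $|X|$ never reaches $R$. The solution is thus global, and~\eqref{eq:bounded} holds for all $t\ge0$.

\emph{Step 2: Two solutions.} Let $X$ and $Y$ be solutions with $|X(0)|,|Y(0)|\le r$. Their difference satisfies~\eqref{eq:heat} and~\eqref{eq:linear} with the input $(D(\omega t,X)-D(\omega t,Y))/\omega$. Both solutions stay in the ball of radius $R$, so~\eqref{eq:key} gives
\[
[X-Y]_t\le C|X(0)-Y(0)|+\varepsilon[X-Y]_t .
\]
Since $\varepsilon\le1/2$, we conclude that
\begin{equation}\label{eq:contract}
|X(t)-Y(t)|\le2Ce^{-\nu t}|X(0)-Y(0)|.
\end{equation}

\emph{Step 3: The periodic solution.} Let $X_0$ be the solution with $X_0(0)=0$. Its translates $X_n(t)=X_0(t+n\Pi)$ are also solutions, and $|X_n|\le\varepsilon<r$ by~\eqref{eq:bounded}. Applying~\eqref{eq:contract} to $X_1$ and $X_0$ at time $n\Pi$ gives
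\[
|X_{n+1}(0)-X_n(0)|\le2C\varepsilon e^{-\nu n\Pi}.
\]
So $X_n(0)$ converges. Let $X^\Pi$ be the solution that starts at the limit. By~\eqref{eq:contract}, $X_n(t)\to X^\Pi(t)$ for every $t\ge0$. Hence
\[
X^\Pi(t+\Pi)=\lim_{n\to\infty}X_{n+1}(t)=X^\Pi(t),\qquad|X^\Pi(t)|\le\varepsilon .
\]
With~\eqref{eq:norm}, this proves~\eqref{eq:size}. Taking $Y=X^\Pi$ in~\eqref{eq:contract} proves~\eqref{eq:stable}. It also proves uniqueness, because a periodic function that tends to zero vanishes.

\emph{Step 4: Ultimate bounds.} By~\eqref{eq:bounded}, $\limsup|X|\le\varepsilon$. By~\eqref{eq:Z}, $\theta=\Theta^*/L+Z/L+S$. Using~\eqref{eq:map}--\eqref{eq:vartheta} and~\eqref{eq:norm}, we obtain
\begin{align}
\limsup_{t\to\infty}|\theta-\Theta^*/L|&\le\bar S+\varepsilon/L,\label{eq:center}\\
\limsup_{t\to\infty}|\Theta-\Theta^*|&\le a+\ell\varepsilon,\nonumber\\
\limsup_{t\to\infty}|y-y^*|&\le|H|(a^2+\ell^2\varepsilon^2).\nonumber
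\end{align}
The last two lines give~\eqref{eq:Theta} and~\eqref{eq:y}. The choice of $\omega^*$ and~\eqref{eq:S} give $|\Theta^*-\Theta^*/L|\le a\sqrt\omega\le\bar S$, so~\eqref{eq:center} implies~\eqref{eq:theta}.
\end{IEEEproof}

The remarks below concern the reading of the statement and are not part of the proof.

\begin{remark}
By~\eqref{eq:Z}, the estimate $\hat\theta$ settles within $\mathcal{O}(1/\omega)$ of $\Theta^*/L$. The proof in~\cite{COK} places it near $\Theta^*$, which agrees with this only if $L=1$ or $\Theta^*=0$. Step~4 shows that the bound~\eqref{eq:theta} stated there is nevertheless true for every $L$.
\end{remark}

\begin{remark}
Suppose that~\eqref{eq:map} holds only for $|\Theta-\Theta^*|<\rho$, where $\rho>a$. By~\eqref{eq:norm} and~\eqref{eq:bounded}, a solution stays in this range whenever $\ell(C|X(t_0)|+\varepsilon)<\rho-a$. The conclusions therefore hold on a neighborhood of the origin for all large $\omega$.
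\end{remark}

\begin{remark}
As in the averaging argument of~\cite{COK}, $K$ is fixed before $\omega$. In general, $\omega^*$ and the constant in~\eqref{eq:size} cannot both be independent of $K$. Suppose they were, and let $q=(y^*+3Ha^2/8)/a\ne0$. Multiply~\eqref{eq:control} by $\sin(\omega t)$ and take the mean over one period of $X^\Pi$. The right side gives $cK(q+\mathcal{O}(1/\omega))$, with a remainder uniform in $K$. By~\eqref{eq:Zdot} and integration by parts, the left side has modulus at most $(\omega^2+c\omega)\max|Z^\Pi|/L$, which is bounded in $K$. Fixing a large $\omega$ and letting $K\to\infty$ gives a contradiction.
\end{remark}

\section{Numerical Example}
\label{sec:example}

The example in~\cite{COK} has $H=-2$, $L=1$, $K=0.2$, and $c=10$. The characteristic polynomial of $\Acl$ is $s^2+10s+4$, with roots approximately $-0.417$ and $-9.583$. Hence $\nu=0.2$ is an admissible rate in~\eqref{eq:stable}. For $a=0.2$ and $\omega=10$, the perturbation signal has $A\approx0.1348$ and $\bar S\approx0.638$, close to the lower bound $a\sqrt\omega\approx0.632$ in~\eqref{eq:S}. The threshold $\omega^*$ in the proof is conservative, and we do not claim that it covers $\omega=10$. Closed-loop simulations can be found in~\cite{COK}.

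\section{Conclusion}
\label{sec:conclusion}

We have given a direct proof of the convergence theorem of~\cite{COK} for a quadratic map, fixed design parameters, and large probing frequency. The proof is short because the compensated error is the error of the controller's integrator. Together with the filter state, it obeys a stable second-order equation, and the PDE acts on this equation only through a term of zero mean. A scalar shift reduces that term to order $1/\omega$. After that, a finite gain for the heat equation is all that is needed, and the single estimate~\eqref{eq:key} replaces the backstepping transformation, the Lyapunov analysis, and the averaging theorem.

\end{document}
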